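\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Rmin}{R_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Per-Coordinate Regret via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Streeter and McMahan's regret bound for
online gradient descent with adaptive per-coordinate learning rates.
The standard proof combines a summation by parts with an inequality
for sums involving square roots. We replace both by one argument:
write the fixed-rate potential as a quadratic in the learning rate,
and look at the first round on which it attains its maximum. This
yields every part of the theorem, with the sharp constant.
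\end{abstract}

\section{Introduction}

Per-coordinate learning rates are now a routine part of large-scale
machine learning. Their basic guarantee was proved by Streeter and
McMahan~\cite[Theorem~3]{streeter10} for the algorithm now called
diagonal AdaGrad~\cite{duchi11}. On a box, its regret is at most
$\sqrt2$ times the bound obtained by tuning each coordinate's rate in
hindsight.

When the learning rate is fixed, the analysis of gradient descent
rests on a single fact: a certain potential never increases. For
adaptive rates, the shortest proofs we know add two estimates, one for
the squared distances to the comparator and one for the squared
gradients (we recall them in \S\ref{sec:usual}).

We show that one observation does the work of both. If the potential
is viewed as a function of the learning rate, then its slope cannot be
positive at the place where it is first maximized, and this already
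bounds the maximum (Lemma~\ref{lem:max}). No sum is rearranged, no
increment of $1/\eta_t$ or of a square root is estimated, and the
formula for the learning rate enters only as a final substitution. The
complete proof, which uses no earlier regret bound, is in
\S\ref{sec:main}; the main result is Theorem~\ref{thm:main}.

The original statement has a misprint. Algorithm~1 and Theorem~3
of~\cite{streeter10} omit a factor $1/\sqrt2$ from the learning rate.
The factor is present in Theorem~2 of that paper, on which the proof
relies. We treat all scalings at once, obtaining the constant $\sqrt2$
for the intended rate and $3/2$ for the printed one.
Theorem~\ref{thm:bad} shows that neither constant can be lowered.

\subsection{Background and notation}

Let $F\subseteq\R^n$ be a compact convex set of diameter $D$, and let
$P$ be the Euclidean projection onto $F$. In round $t=1,\dots,T$ the
learner plays $x_t\in F$, is charged $f_t(x_t)$ for a convex function
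$f_t$, and observes a subgradient $g_t$ of $f_t$ at $x_t$. By the
definition of a subgradient,
\begin{equation}\label{eq:linear}
\Regret \equiv \max_{u\in F}\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr)
\le \max_{u\in F}\sum_{t=1}^T g_t\cdot(x_t-u).
\end{equation}
Gradient descent with learning rates $\eta_1\ge\dots\ge\eta_T>0$
starts from any $x_1\in F$ and sets
\begin{equation}\label{eq:ogd}
x_{t+1}=P(x_t-\eta_t g_t).
\end{equation}
For a fixed comparator $u\in F$, we write
\[
R_t=\sum_{s=1}^t g_s\cdot(x_s-u),\qquad
S_t=\sum_{s=1}^t\norm{g_s}^2,\qquad
B=\frac{D^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\norm{g_t}^2,
\]
with $R_0=S_0=0$. The quantity $B$ is Zinkevich's regret
bound~\cite{zinkevich03}. The only property of $P$ needed to analyze
\eqref{eq:ogd} is that $\norm{P(y)-u}\le\norm{y-u}$ for all $y$.

\section{Motivations}

This section explains the idea of the proof and identifies the
constant we should aim for. Nothing in \S\ref{sec:main} depends on it.

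\subsection{The cost of lowering the learning rate}\label{sec:usual}

The usual analysis expands $\norm{x_t-\eta_tg_t-u}^2$, divides by
$\eta_t$, and sums over $t$, which gives
\[
2R_T\le\sum_{t=1}^T\frac{\norm{x_t-u}^2-\norm{x_{t+1}-u}^2}{\eta_t}
+\sum_{t=1}^T\eta_t\norm{g_t}^2 .
\]
The first sum is regrouped by parts, so that each squared distance
carries the weight $1/\eta_t-1/\eta_{t-1}$; the distances are then
bounded and the weights telescoped. For the second sum one substitutes
$\eta_t\propto 1/\sqrt{S_t}$ and proves, by induction or by a second
telescoping, that
\begin{equation}\label{eq:sqrt}
\sum_{t=1}^T\frac{\norm{g_t}^2}{\sqrt{S_t}}\le2\sqrt{S_T}.
\end{equation}

With a fixed rate $\eta$ neither step is needed, because
$\norm{x_{t+1}-u}^2+2\eta R_t-\eta^2S_t$ is non-increasing in $t$. We
keep this potential and let $\eta$ move. Lowering $\eta$ can raise the
potential only where its slope in $\eta$ is negative. But there
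$R_t<\eta S_t$, so the potential is at most $D^2+\eta^2S_t$. Adaptive
rates are exactly those that hold $\eta_t^2S_t$ constant.

\subsection{A bad example for every scaling}

The following example runs the two one-dimensional behaviors described
in~\cite[\S2.2]{streeter10}, oscillation and slow progress, one after
the other on the same coordinate. Taking $c=1$ shows that the printed
learning rate does not achieve the constant $\sqrt2$.

\begin{theorem}\label{thm:bad}
Fix $c>0$, and let $F=[0,1]$, $x_1=0$ and $\eta_t=c/\sqrt{S_t}$. There
is a family of problems with linear losses on which
$\Regret\ge\bigl(c+\frac1{2c}-o(1)\bigr)\sqrt{S_T}$.
\end{theorem}

\begin{proof}
Let $N\ge c$ be a large even integer and $M=\lceil N^2/c\rceil$. The
first gradient is $N$, the next $N^4$ alternate $-1,+1,\dots$, and the
last $M$ equal $-1$. Thus $\sqrt{S_T}=N^2+O(1)$. We compute the regret
against $u=1$.

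The first round contributes $-N$ and leaves the iterate at $0$. In the
middle stretch the steps alternate up and down with decreasing lengths
$c/\sqrt{N^2+k}$, so the iterates stay in $[0,c/N]$ and the projection
is inactive. A pair of rounds that begins at $x$ with an upward step
of length $\eta$ contributes $(1-x)+(x+\eta-1)=\eta$. The upward steps
make up at least half the total length, so this stretch contributes at
least
\[
\frac c2\sum_{k=1}^{N^4}\frac1{\sqrt{N^2+k}}=cN^2-O(N).
\]
In the last stretch each step has length at most $c/N^2$, so the
contribution is at least
\[
\sum_{k=0}^{M-1}\Bigl(1-\frac cN-\frac{ck}{N^2}\Bigr)
=\frac{N^2}{2c}-O(N).
\]
Add the three contributions and let $N\to\infty$.
\end{proof}

\section{Regret Bounds using a Maximum Principle}\label{sec:main}

We bound the regret for a single sequence of learning rates, and then
apply the bound to each coordinate of a box.

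\subsection{A global learning rate}

\begin{theorem}\label{thm:global}
Let $g_1,\dots,g_T$ be any vectors, let $\eta_1\ge\dots\ge\eta_T>0$,
and put $K=\max_t\eta_t^2S_t$. For every $u\in F$, the
iterates~\eqref{eq:ogd} satisfy
\[
R_T\le B\le\frac{D^2+2K}{2\eta_T}.
\]
\end{theorem}

\begin{proof}
For $0\le t\le T$, let
$q_t(\eta)=\norm{x_{t+1}-u}^2+2\eta R_t-\eta^2S_t$. Then
\[
q_t(\eta_t)-q_{t-1}(\eta_t)
=\norm{x_{t+1}-u}^2-\norm{x_t-\eta_tg_t-u}^2\le0 .
\]
Lemma~\ref{lem:max} (below) gives $q_T(\eta_T)\le D^2+K$, and so
$2\eta_TR_T\le D^2+2K$. This is already the regret guarantee.

To see that $B$ lies in between, let
$V_t=\sum_{s=1}^t\eta_s\norm{g_s}^2$ and
$p_t(\eta)=\eta V_t-\eta^2S_t$. Since $p_t(\eta_t)=p_{t-1}(\eta_t)$,
the lemma also applies to the affine functions $q_t-p_t$ and to $p_t$.
It bounds their final values by $D^2$ and $K$ respectively, whence
\[
2\eta_TR_T\le D^2+\eta_TV_T\le D^2+2K .
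\]
The middle expression is $2\eta_TB$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\eta_0=\eta_1\ge\dots\ge\eta_T>0$. For $0\le t\le T$, let
$q_t(\eta)=\alpha_t+\beta_t\eta-\gamma_t\eta^2$, where $\gamma_t\ge0$
and $q_0$ is constant. If $q_t(\eta_t)\le q_{t-1}(\eta_t)$ for all
$t\ge1$, then
\[
q_T(\eta_T)\le\max_{0\le t\le T}\bigl(\alpha_t+\gamma_t\eta_t^2\bigr).
\]
\end{lemma}

\begin{proof}
Choose $(t,\eta)$ to maximize $q_t(\eta)$ subject to $0\le t\le T$ and
$0\le\eta\le\eta_t$, with $t$ as small as possible. If $t=0$, the
maximum is $\alpha_0$. Otherwise $\eta<\eta_t$, because the pair
$(t-1,\eta_t)$ is feasible and at least as good as $(t,\eta_t)$. There
is thus room to increase $\eta$, so
$q_t'(\eta)=\beta_t-2\gamma_t\eta\le0$, and
$q_t(\eta)\le\alpha_t+\gamma_t\eta^2\le\alpha_t+\gamma_t\eta_t^2$.
\end{proof}

\subsection{A per-coordinate learning rate}

Now let $F=\prod_{i=1}^n[a_i,b_i]$ and $D_i=b_i-a_i$, so that
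$D^2=\sum_iD_i^2$. Projection onto $F$ acts on each coordinate
separately. Per-coordinate gradient descent therefore obtains
$x_{t+1,i}$ by projecting $x_{t,i}-\eta_{t,i}g_{t,i}$ onto
$[a_i,b_i]$. Define
\[
S_{t,i}=\sum_{s=1}^tg_{s,i}^2,\qquad
B_i=\frac{D_i^2}{2\eta_{T,i}}+\frac12\sum_{t=1}^T\eta_{t,i}g_{t,i}^2 ,
\]
and let $\Rmin^i$ be the infimum of $B_i$ over
$\eta_{1,i}\ge\dots\ge\eta_{T,i}>0$, with the gradients held fixed.
The adaptive rates with scaling $c>0$ are
\begin{equation}\label{eq:rate}
\eta_{t,i}=\frac{cD_i}{\sqrt{S_{t,i}}}.
\end{equation}

Two conventions cover the degenerate cases of \eqref{eq:rate}. If
$D_i=0$ or $S_{T,i}=0$, then coordinate $i$ never moves and adds
nothing to the right side of \eqref{eq:linear}, and we read $B_i$ as
$0$. In any other coordinate, a round with $S_{t,i}=0$ has
$g_{t,i}=0$, so its rate affects neither the iterates nor $B_i$. We
assign such rounds the first rate that \eqref{eq:rate} defines.

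\begin{theorem}[Streeter and McMahan]\label{thm:main}
Per-coordinate gradient descent on $F=\prod_{i=1}^n[a_i,b_i]$ has the
following properties.
\begin{enumerate}
\item[(i)] With the rates \eqref{eq:rate}, or any positive rates that
are non-increasing in $t$, $\Regret\le\sum_{i=1}^nB_i$.
\item[(ii)] We have $\Rmin^i=D_i\sqrt{S_{T,i}}$, and the rates
\eqref{eq:rate} give $B_i\le\bigl(c+\frac1{2c}\bigr)\Rmin^i$. In
particular, for $c=1/\sqrt2$,
\[
\Regret\le\sum_{i=1}^nD_i\sqrt{2\sum_{t=1}^Tg_{t,i}^2}
=\sqrt2\sum_{i=1}^n\Rmin^i .
\]
\item[(iii)] This bound is at most the corresponding bound for a
global rate:
\[
\sum_{i=1}^nD_i\sqrt{2\sum_{t=1}^Tg_{t,i}^2}
\le D\sqrt{2\sum_{t=1}^T\norm{g_t}^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), Theorem~\ref{thm:global} on the interval $[a_i,b_i]$ gives
$\sum_tg_{t,i}(x_{t,i}-u_i)\le B_i$. Sum over $i$ and use
\eqref{eq:linear}.

For (ii), any non-increasing rates satisfy
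\[
B_i\ge\frac{D_i^2}{2\eta_{T,i}}+\frac{\eta_{T,i}S_{T,i}}2
\ge D_i\sqrt{S_{T,i}},
\]
with equality for the constant rate $D_i/\sqrt{S_{T,i}}$ (in the
degenerate cases, let a constant rate tend to $0$ or $\infty$). This
identifies $\Rmin^i$. In a non-degenerate coordinate the rates
\eqref{eq:rate} have $K=c^2D_i^2$, so Theorem~\ref{thm:global} gives
\[
B_i\le\frac{(1+2c^2)D_i^2}{2\eta_{T,i}}
=\Bigl(c+\frac1{2c}\Bigr)D_i\sqrt{S_{T,i}} .
\]

Part (iii) is the Cauchy--Schwarz inequality for the vectors $(D_i)_i$
and $(\sqrt{2S_{T,i}})_i$.
\end{proof}

\section{Related Work}

Theorem~\ref{thm:main} is due to Streeter and
McMahan~\cite{streeter10}, and we follow them in splitting the regret
by coordinates and in using Cauchy--Schwarz for part (iii). Duchi et
al.~\cite{duchi11} obtained similar bounds independently, and both
they and McMahan and Streeter~\cite{mcmahan10} treat general feasible
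sets and matrix learning rates, which we do not consider. The
linearization \eqref{eq:linear}, the one-step distance inequality, and
the bound $R_T\le B$ appear in Zinkevich~\cite{zinkevich03}.
Inequality \eqref{eq:sqrt} goes back at least to Auer et
al.~\cite{auer02}.

The two-estimate proof of \S\ref{sec:usual} is the one presented in
Orabona's book~\cite{orabona19}, and compact recent versions appear
in~\cite[Appendix~D.1]{liu25} and~\cite[Appendix~E.3]{ou26}. Gupta et
al.~\cite{gupta17} simplified and unified the analysis of adaptive
methods by deriving the gradient estimate from the be-the-leader
lemma. They use the scaling $1/\sqrt2$, and they keep the summation by
parts as a separate step. These proofs are already short, so our
saving is one of arguments rather than pages: a single extremal choice
replaces two different estimates, and it reaches the regret guarantee
without forming the sum $\sum_t\eta_t\norm{g_t}^2$.

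The ingredients of our argument have precedents. Potential-function
proofs for gradient descent are surveyed by Bansal and
Gupta~\cite{bansal19}. Treating an expression of the form
$\eta R-\eta^2V$ as a function of a free learning rate is central to
the Squint algorithm of Koolen and van Erven~\cite{koolen15}, who
average its exponential over $\eta$ to design a new learner. Examining
the earliest point at which a maximum is attained is the classical
method behind maximum principles for differential
equations~\cite{protter67}. We are not aware of an earlier use of this
method, jointly over the round and the learning rate, to bound the
regret of gradient descent.

Finally, Meunier and Hendrickx~\cite{meunier} determine the exact
worst-case regret of gradient descent for every constant learning
rate. Theorem~\ref{thm:bad} concerns adaptive rates, and serves here
only to settle the constants in Theorem~\ref{thm:main}.

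\end{document}
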